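# SHARP LOOK-AHEAD BOUNDS FOR SEQUENTIAL SEARCH WITH STOPPING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** In a search that may be abandoned, it is easier to say where to look than when to give up. This paper studies how far ahead the searcher must plan in the following classical model.

An object lies in box $i$ with probability $p_i$, $i=1,\dots,R$, where $R\ge2$. With probability $q=1-\sum_ip_i>0$ it lies out of reach. An inspection of box $i$ costs $t_i>0$. If the object is there, the inspection overlooks it with probability $\alpha_i\in(0,1)$, independently of other inspections. A searcher who stops without the object pays a penalty $c>0$. Equivalently, finding the object earns a reward $c$. Ross [8] lets the reward $r_i>0$ depend on the box. We call this the case of *general rewards*, and take $r_i=c$ unless it is specified. Write

$$\beta_i=1-\alpha_i,\qquad \alpha=\max_i\alpha_i,\qquad \beta=1-\alpha,\qquad c_0=1/\beta,$$

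$$T=\sum_it_i,\qquad \mu=T^{-1}\sum_{i<j}t_it_j,\qquad M=\sum_it_i/\beta_i .$$

For unit costs, $T=R$ and $\mu=(R-1)/2$.

Let $\delta^*$ be Blackwell's procedure (see [6], [1]), which always inspects a box with the largest detection probability per unit cost. Some truncation of $\delta^*$ is optimal. This was proved by Chew [3] for unit costs and by Ross [8] for arbitrary costs. What remains is to find the Bayes stopping region $S_B$, the set of priors at which it is optimal to stop. Let $S^{(K)}$ be the set of priors at which no procedure with at most $K$ inspections improves on stopping, and put $S_U=S^{(1)}$. We call the $K$-stage look-ahead *exact* if $S^{(K)}=S_B$.

The main stopping theorem of [3] is its Theorem 4.1. For unit costs and

$$c\ge c_0^2(R-1)+c_0,\tag{1.1}$$

it shows that $\delta^*$ leads from $S_U$ into $S_B$ with at most one inspection of each box. Under (1.1), Chew also bounds the loss from stopping on entry to $S_U$. The closest later work known to us is his paper [4]. It allows arbitrary costs and proves that the $R$-stage look-ahead determines the optimal rule under a constraint on $c$ that does not involve the prior. We have seen only the abstract of [4], so we compare with it through lower bounds that apply to every such constraint.

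In Section 2 we show that the optimal number of inspections of every box is nondecreasing in every $p_i$, even with general rewards. For general rewards, Ross [8] proved that an optimal procedure either inspects a box preferred by $\delta^*$ or never inspects such boxes. We find an optimal procedure by one minimum cut, in time polynomial in $c_0$ and the length of the data.

In Section 3 we prove that the $R$-stage look-ahead is exact whenever

$$c\ge c^*:=c_0T-\mu .\tag{1.2}$$

The region $S_B$ is then given explicitly. No smaller function of the costs and $c_0$ can replace $c^*$. Moreover, for each $c$ with $T-\mu<c<c^*$, *no finite* look-ahead is exact for all overlook probabilities at most $\alpha$. For unit costs and $\alpha_i$ not all equal, even a threshold depending on the individual $\alpha_i$ cannot be below $c^*-(R-1)/2$. For fixed $\alpha_i$, some finite look-ahead is exact once $c$ exceeds the value $v$ of the associated search game. If some ratio $\log\alpha_i/\log\alpha_j$ is irrational, the depth required tends to infinity as $c\downarrow v$.

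In Section 4 we find, for every $c>M$, the largest number of inspections of each box that can be optimal from $S_U$. One prior is the worst for all boxes at once. This gives the exact threshold $c^\dagger$ above which one further inspection per box suffices, for all costs and overlook probabilities. For unit costs,

$$Rc_0\le c^\dagger\le Rc_0+(c_0-1)(R-1)/2,$$

so the true dependence on $c_0$ is linear, where (1.1) is quadratic. We also bound the loss from stopping on entry to $S_U$ for every $c>0$, with the best constant depending only on the costs.

**2. Monotonicity of the optimal plan.** Rewards are general in this section, except in Lemma 2.1. Let $e=(i,k)$, $k\ge0$, denote the $(k+1)$st inspection of box $i$. Put $t_e=t_i$ and $r_e=r_i$, and define the *index*

$$z_e=p_i\beta_i\alpha_i^k/t_i .$$

We abbreviate $z_{(i,0)}$ to $z_i$, so that $S_U=\{p:r_iz_i\le1\text{ for all }i\}$.

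A procedure that never gives up has infinite expected cost, since $q>0$. Randomization only averages risks. It therefore suffices to consider finite lists $e_1,\dots,e_s$, followed until the object is found or the list ends. Inspection $e$ finds the object with probability $t_ez_e$. Hence the expected *gain* of the list over immediate stopping is

$$\sum_{m=1}^st_{e_m}\bigl(r_{e_m}z_{e_m}-G_{m-1}\bigr),\qquad G_m=1-\sum_{l\le m}t_{e_l}z_{e_l}.\tag{2.1}$$

For any finite set $E$ of inspections, put $t(E)=\sum_{e\in E}t_e$ and

$$D(E)=\sum_{e\in E}t_e(r_ez_e-1)+\sum_{\{e,f\}\subset E}t_et_f\max(z_e,z_f),\tag{2.2}$$

where the second sum is over unordered pairs of distinct elements. A *plan* is a set of the form $\{(i,k):k<n_i\}$. We identify it with the vector $n$ and write $|n|=\sum_i n_i$. Substituting for $G_{m-1}$ in (2.1) shows that $D(n)$ is the best gain among orderings of the plan $n$. It is attained by taking the indices in nonincreasing order. This is the usual interchange argument; compare [1].

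For $e\notin E$,

$$D(E\cup\{e\})-D(E)=t_e\Bigl[r_ez_e-1+\sum_{f\in E}t_f\max(z_e,z_f)\Bigr].\tag{2.3}$$

The function $D$ is strictly increasing in each index. So replacing a set by the plan with the same number of elements in each box cannot lower $D$. With $r=\max_ir_i$, (2.1) then gives

$$D(E)\le r-q\,t(E).\tag{2.4}$$

Consequently $W(p)=\max_ED(E)\ge0$ exists, and $S_B=\{p:W(p)=0\}$. If $z_e=0$, then (2.3) is at most $-t_eq$. A maximizing set thus contains only positive indices, and by strict monotonicity it is a plan. We call such sets *optimal plans*. By (2.4) there are finitely many.

THEOREM 2.1. *Let the rewards be general.*

(i) *Let $p\le p'$ coordinatewise, and let the plans $E$ and $E'$ be optimal for $p$ and $p'$. Then $E\cap E'$ is optimal for $p$, and $E\cup E'$ is optimal for $p'$. In particular there is a largest optimal plan $n^*(p)$. Both $n^*(p)$ and $W(p)$ are nondecreasing in $p$.*

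(ii) *An optimal plan is given by a minimum cut in a network with at most*

$$2+\sum_i\bigl[1+\beta_i^{-1}\log^+\bigl(2r/(t_iq^2)\bigr)\bigr]$$

*nodes. For rational data it can be found in time polynomial in $c_0$ and the length of the data.*

PROOF. The point is that the increment (2.3) is nondecreasing in both $E$ and $p$. Given this, we use the lattice argument of Topkis [9] and the cut construction of Picard and Ratliff [7].

(i) Let $D'$ be the gain under $p'$. Adding the elements of $E\setminus E'$ one at a time gives

$$0\ge D'(E\cup E')-D'(E')\ge D(E)-D(E\cap E')\ge0 .$$

Equality therefore holds throughout. Taking $p'=p$ shows that $n^*$ exists, and the general case shows that it is monotone. Monotonicity of $W$ follows from (2.2).

(ii) Let $e=(i,k)$ belong to an optimal plan $E$. Apply (2.3) to $E\setminus\{e\}$, using $\max(z_e,z_f)\le z_e+z_f$ and $t(E)\le r/q$. This gives $0\le(r+r/q)z_e-q$. Hence

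$$q^2/(2r)\le z_e\le \exp(-\beta_ik)/t_i .$$

So $E$ lies in the set $V=\{e:z_e\ge q^2/(2r)\}$, which with a source and a sink has at most the stated number of nodes. Put

$$w_{ef}=\tfrac12t_et_f\max(z_e,z_f),\qquad b_e=t_e(r_ez_e-1)+\sum_{f\in V\setminus\{e\}}w_{ef}.$$

For $E\subset V$ we have $D(E)=\sum_{e\in E}b_e-\sum_{e\in E,\,f\in V\setminus E}w_{ef}$. Join $e$ to $f$ with capacity $w_{ef}$, the source to $e$ with capacity $b_e^+$, and $e$ to the sink with capacity $b_e^-$. The cut with $E$ on the source side has capacity $\sum_{e\in V}b_e^+-D(E)$. The capacities have polynomial bit length, and the result follows. ∎

Formula (2.3) also gives a short proof of the ordering result of [3] and [8], in the form we need.

LEMMA 2.1. *Let $r_i=c$ for all $i$, and let $E$ maximize $D$ among the finite subsets of a set $V$ of inspections. If $f\in E$, $e\in V$ and $z_e\ge z_f$, then $e\in E$. In particular, every optimal plan is an initial segment of $\delta^*$.*

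PROOF. The bracket in (2.3) for adding $f$ to $E\setminus\{f\}$ is nonnegative, so $z_f>0$. If $e\notin E$, the bracket for adding $e$ to $E$ exceeds it by at least $t_fz_e>0$. This contradicts maximality. ∎

**3. The Bayes stopping region and the depth of look-ahead.** We identify a set $A$ of boxes with the plan that inspects each of them once. The plan $\{1,\dots,R\}$ is written $\mathbf 1$.

THEOREM 3.1. *Let the rewards be general, with $r_i\ge c^*=c_0T-\mu$ for all $i$. Then $p\in S_B$ if and only if $D(A)\le0$ for every set $A$ of boxes. In particular, the $R$-stage look-ahead is exact.*

*If $r_i=c\ge c^*$ for all $i$, and the boxes are numbered so that $z_1\ge\dots\ge z_R$, then $p\in S_B$ if and only if*

$$\sum_{i=1}^kp_i\beta_i\,(c+t_{i+1}+\dots+t_k)\le t_1+\dots+t_k,\qquad k=1,\dots,R.\tag{3.1}$$

The proof uses two lemmas. For nonempty $A$, define $T_A$ and $\mu_A$ as $T$ and $\mu$ were defined, using only the boxes of $A$. For $j\notin A$,

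$$\mu_{A\cup\{j\}}=\frac{T_A\mu_A+t_jT_A}{T_A+t_j}.$$

Since $\mu_A\le T_A$, this lies between $\mu_A$ and $\mu_A+t_j$. Therefore

$$0\le\mu-\mu_A\le T-T_A.\tag{3.2}$$

LEMMA 3.1. *Let $A=\{1,\dots,k\}$, $b>0$, $y_1\ge\dots\ge y_k\ge0$ and $Y_i=\sum_{j\le i}t_jy_j$. Suppose that*

$$\sum_{i\le k}t_i(by_i-1+Y_{i-1})\le0 .$$

*Then $Y_k\le T_A/(b+\mu_A)$. If also $b\ge c^*$, then $Y_k\le\beta$.*

PROOF. The hypothesis says that $\sum_it_iy_iw_i\le T_A$, where $w_i=b+t_{i+1}+\dots+t_k$. Both $y_i$ and $w_i$ are nonincreasing, and the mean of the $w_i$ with weights $t_i$ is $b+\mu_A$. Chebyshev's sum inequality gives $Y_k(b+\mu_A)\le T_A$. Finally, (3.2) gives $c^*+\mu_A\ge c_0T-(T-T_A)\ge c_0T_A$. ∎

LEMMA 3.2. *Let the rewards be general. Let $n\ne0$ be a plan, let $A=\{i:n_i>0\}$, and let $n_i'=(n_i-1)^+$. With $\bar z=\max_iz_i$,*

$$D(n)\le D(A)+\alpha D(n')+t(n')\Bigl[\sum_{i\in A}t_i\max(z_i,\alpha\bar z)-\beta\Bigr].\tag{3.3}$$

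PROOF. The map $(i,k)\mapsto(i,k+1)$ carries $n'$ onto $n\setminus A$, and multiplies each index by at most $\alpha$. So the terms of (2.2) that involve only $n\setminus A$ total at most

$$\alpha[D(n')+t(n')]-t(n')=\alpha D(n')-\beta\,t(n').$$

The terms that involve only $A$ total $D(A)$. Every index in $n\setminus A$ is at most $\alpha\bar z$, so the mixed pairs total at most $t(n')\sum_{i\in A}t_i\max(z_i,\alpha\bar z)$. ∎

PROOF OF THEOREM 3.1. Necessity is clear. Suppose that $D(A)\le0$ for all $A$, and number the boxes so that $z_1\ge\dots\ge z_R$. Taking $A=\{1\}$ gives $c^*z_1\le1$. Put

$$y_i=\max(z_i,\alpha z_1),\qquad Y_k=\sum_{i\le k}t_iy_i,\qquad H_k=\sum_{i\le k}t_i(c^*y_i-1+Y_{i-1}).$$

We show by induction on $k$ that $H_k\le0$, and hence, by Lemma 3.1, that $Y_k\le\beta$. Both hold for $k=0$. If $y_k=z_k$, then $y_i=z_i$ for all $i\le k$, and $H_k\le D(\{1,\dots,k\})\le0$. Otherwise $c^*y_k=\alpha c^*z_1\le\alpha$, and

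$$H_k\le H_{k-1}+t_k(\alpha-1+\beta)=H_{k-1}\le0 .$$

Thus $Y_R\le\beta$, and the bracket in (3.3) is never positive. It follows that $D(n)\le\alpha D(n')$ for every plan $n\neq0$. By induction on $|n|$, all plans have $D(n)\le0$, so $p\in S_B$.

For equal rewards, apply Lemma 2.1 with $V$ the set of first inspections. It shows that $\max_AD(A)$ is attained at some $\{1,\dots,k\}$, $0\le k\le R$. The inequality $D(\{1,\dots,k\})\le0$ is (3.1). ∎

For equal rewards $c\ge c^*$, it is even enough to look $R$ steps ahead along $\delta^*$. Number tied boxes in the order used by $\delta^*$, and let $k$ be the first index at which (3.1) fails. If $k>1$, then $cz_1\le 1$, and Lemma 3.1 gives

$$cz_k>1-\sum_{i<k}t_iz_i\ge\alpha\ge c\alpha z_1 .$$

So the profitable plan $\{1,\dots,k\}$ consists of the first $k$ steps of $\delta^*$. The same is trivially true if $k=1$.

To study smaller penalties we return to equal rewards and use priors with $q=0$ as limiting cases. Formula (2.2) still gives the best gain of a plan at such priors. For $q=0$, let $u(p)$ be the least expected cost of searching until the object is found, and put $v=\max_pu(p)$. This is the value of the search game of Bram [2] and of Clarkson, Lin and Glazebrook [5]. We use one result from Section 3.1 of [5]: *every prior that maximizes $u$ has all its coordinates positive.*

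Let $K(c)$ be the least $K$ for which the $K$-stage look-ahead is exact, with $K(c)=\infty$ if there is none.

THEOREM 3.2. (i) *For fixed costs and overlook probabilities, $K(c)<\infty$ whenever $c>v$. If some ratio $\log\alpha_i/\log\alpha_j$ is irrational, then $K(c)\to\infty$ as $c\downarrow v$.*

(ii) *Fix the costs, a number $a\in(0,1)$, and a penalty $c$ with*

$$T-\mu<c<T/(1-a)-\mu .$$

*For every $K$ there are overlook probabilities $\alpha_i\le a$ for which the $K$-stage look-ahead is not exact.*

LEMMA 3.3. (a) *The value $v$ is continuous in $(\alpha_1,\dots,\alpha_R)$. If $c>v$, then every prior with $q=0$ has a plan of positive gain.*

(b) *$v\le c^*$, with equality when the $\alpha_i$ are all equal.*

(c) *Suppose that some ratio $\log\alpha_i/\log\alpha_j$ is irrational, that $c=v$, and that $p$ maximizes $u$. Then $D(n)<0$ for every plan $n\ne0$.*

PROOF. (a) An unending search that omits an inspection of positive index has infinite expected cost. Any other has expected cost $\sum_ft_f^2z_f+\sum t_et_fz_f$, where the last sum is over pairs with $e$ preceding $f$. Hence

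$$u(p)=\sum_ft_f^2z_f+\sum_{\{e,f\}}t_et_f\min(z_e,z_f),$$

and a search attains $u(p)$ only if its indices are nonincreasing. Since $\min(z_e,z_f)\le(z_ez_f)^{1/2}$, the series converge uniformly while the $\alpha_i$ stay away from $1$. So $u$ is jointly continuous in $p$ and the $\alpha_i$, and $v$ is continuous. By (2.1), the gain of the first $s$ steps of $\delta^*$ tends to $c-u(p)\ge c-v$ as $s\to\infty$.

(b) Let $c=v$, and let $p$ maximize $u$. Suppose that the plan $n$, in index order, has expected inspection cost $L$, fails with probability $G>0$, and leaves the posterior $p'$. Then $L+Gu(p')\ge u(p)=v$, so

$$D(n)=v(1-G)-L\le-G\,[v-u(p')]\le0.\tag{3.4}$$

Take $n=\mathbf 1$. Lemma 3.1 gives $\beta\le\sum_ip_i\beta_i\le T/(v+\mu)$, that is, $v\le c^*$. If all $\alpha_i=\alpha$ and $p_i=t_i/T$, then cyclic search is optimal, and

$$u(p)=\sum_i\frac{t_i}{T}(t_1+\dots+t_i)+\frac{T\alpha}{\beta}=T-\mu+\frac{T\alpha}\beta=c^* .$$

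(c) By (3.4), it suffices to show that $u(p')=v$ forces $n=0$. Suppose $u(p')=v$, and take a search that is optimal for $(p+p')/2$. Its expected cost is at most $v$ at this midpoint, is at least $v$ at $p$ and at $p'$, and is linear in the prior. So it is optimal for both $p$ and $p'$. Hence no two inspections are ranked in strictly opposite orders by the indices $z$ of $p$ and the indices $z'$ of $p'$. All these indices are positive, by the result quoted from [5].

Let $\log\alpha_i/\log\alpha_j$ be irrational. The numbers $\alpha_j^l/\alpha_i^k$, $k,l\ge0$, are dense in $(0,\infty)$, and none can lie strictly between $z_i/z_j$ and $z_i'/z_j'$. These two ratios are therefore equal. This means that $\alpha_i^{n_i}=\alpha_j^{n_j}$, so $n_i=n_j=0$. Every other box has an irrational logarithmic ratio with $i$ or with $j$. Hence $n=0$. ∎

PROOF OF THEOREM 3.2. (i) Let $c>v$. The priors with $q=0$ form a compact set, and the gain of a fixed plan is continuous in $p$. By Lemma 3.3(a), there are finitely many plans and a $q_0>0$ such that one of these plans has positive gain at each prior with $q<q_0$. When $q\ge q_0$, every plan of positive gain has $t(n)\le c/q_0$, by (2.4). So $K(c)<\infty$.

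Now assume an irrational ratio, fix $K$, and let $p$ maximize $u$. By Lemma 3.3(c), the finitely many plans with $1\le|n|\le K$ have negative gain at $p$ for all $c$ close enough to $v$. If $c>v$, some other plan has positive gain. These strict inequalities persist at $(1-\varepsilon)p$ for small $\varepsilon>0$. That prior has $q>0$ and lies in $S^{(K)}\setminus S_B$.

(ii) By Lemma 3.3(a) and (b), there are overlook probabilities $a_i\le a$ with $\log a_1/\log a_2$ irrational and game value greater than $c$. For $\lambda\ge1$, let $v(\lambda)$ be the value when $\alpha_i=a_i^\lambda$. It is continuous, and Lemma 3.3(b) gives

$$\limsup_{\lambda\to\infty}v(\lambda)\le T-\mu<c .$$

Let $\lambda_0$ be the largest root of $v(\lambda)=c$, and let $p$ maximize $u$ at $\lambda_0$. By Lemma 3.3(c) and continuity, all plans with $1\le|n|\le K$ have negative gain at $p$ when $\lambda$ is slightly above $\lambda_0$. For such $\lambda$ we have $v(\lambda)<c$, so some plan has positive gain. Replace $p$ by $(1-\varepsilon)p$ as before. ∎

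The threshold $c^*$ is also best possible when $c_0$ is prescribed exactly. Keep $\alpha_1=\alpha$, and let the other $\alpha_i$ increase to $\alpha$ with $\log\alpha_1/\log\alpha_2$ irrational. Then $v\to c^*$, and Theorem 3.2(i) gives penalties arbitrarily close to $c^*$ with $K(c)>R$.

We do not determine the least $R$-stage threshold for each individual vector of overlook probabilities. For unit costs and $\alpha_i$ not all equal, the next result places it within $(R-1)/2$ of $c^*$.

THEOREM 3.3. *Let the costs be $1$ and the $\alpha_i$ not all equal. The $R$-stage look-ahead is not exact for $c$ slightly below $c_*=1/(1-\alpha^{1/R})$. Moreover, $c_*\ge c^*-(R-1)/2$.*

PROOF. Number the boxes so that $\alpha_1=\alpha$. Put $\theta=1-1/c$ and $p_i=\theta^{i-1}/(c\beta_i)$. At $c=c_*$ we have $\theta^R=\alpha$ and $\sum_ip_i<c_0(1-\theta^R)=1$. For slightly smaller $c$, therefore, $q>0$ and $\theta^R<\alpha<\theta^{R-1}$.

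Then $\delta^*$ begins $1,2,\dots,R,1$, and $G_m=\theta^m$ for $m\le R$. The first $R$ terms of (2.1) vanish, and the next is $\alpha-\theta^R>0$. With unit costs, (2.2) shows that the first $k$ steps of $\delta^*$ form a best plan of size $k$. So $p\in S^{(R)}\setminus S_B$. Finally,

$$c_*=c_0\sum_{k=0}^{R-1}\alpha^{k/R}\ge c_0[1+(R-1)\alpha]=c^*-(R-1)/2 .\qquad∎$$

**4. The worst case for $(\delta^*,s_U)$.** Let $(\delta^*,s_U)$ be the procedure that follows $\delta^*$ and stops when the posterior first lies in $S_U$. We ask how many optimal inspections it omits, and what the omission costs.

For $c>M$, define the *corner prior* and its largest optimal plan by

$$\hat p_i=t_i/(c\beta_i),\qquad \hat q=1-M/c>0,\qquad \hat n=n^*(\hat p).$$

List the repeat inspections $(i,k)$, $k\ge1$, in nonincreasing order of $\alpha_i^k$. Let the $m$th have $\alpha_i^k=x_m$ and cost $\tau_m$. Define

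$$\rho_s=\frac{\sum_{m\le s}\tau_m\bigl(T+\sum_{l<m}\tau_lx_l\bigr)}{\sum_{m\le s}\tau_m(1-x_m)},\qquad c^\dagger=\max_{s\ge1}\rho_s.\tag{4.1}$$

Since $T+\sum_l\tau_lx_l=M$, we have $\rho_s\to M\le c_0T=\rho_1$, so the maximum exists. It depends on neither $c$ nor $p$.

THEOREM 4.1. *The threshold $c^\dagger$ exceeds $M$ and satisfies*

$$c_0T\le c^\dagger\le c_0T+(c_0-1)\mu,\tag{4.2}$$

*with equality on the right when the $\alpha_i$ are all equal. For every $c>M$ the following hold.*

(i) *If $p\in S_U$, every optimal plan inspects box $i$ at most $\hat n_i$ times. All $R$ bounds are attained at $\hat p\in S_U$.*

(ii) *Every $p\in S_U$ has an optimal plan that inspects no box twice if and only if $c\ge c^\dagger$.*

(iii) *For each $i$,*

$$\hat n_i\le1+\frac{\log\bigl(1+T/(c-M)\bigr)}{\log(1/\alpha_i)} .$$

*For fixed costs and overlook probabilities, the difference between the two sides stays bounded as $c\downarrow M$.*

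One more lemma is needed.

LEMMA 4.1. *Let $c>0$ and $p\in S_U$. If the $m$th step of $\delta^*$ inspects box $j$ and has index $z>0$, then*

$$G_{m-1}/z\ \ge\ q/z+c(1-q)-(T-t_j)\ \ge\ c-(T-t_j).\tag{4.3}$$

PROOF. Let $k_i$ be the number of earlier inspections of box $i$, so that $G_{m-1}=q+\sum_ip_i\alpha_i^{k_i}$. Since $p\in S_U$, we have $z\le1/c$ and $cp_i\le t_i/\beta_i$.

For box $j$, $p_j\alpha_j^{k_j}/z=t_j/\beta_j\ge cp_j$. If $i\ne j$ and $k_i=0$, then $p_i/z\ge cp_i$. If $i\ne j$ and $k_i\ge1$, the latest inspection of $i$ had index at least $z$, so

$$p_i\alpha_i^{k_i}/z\ge t_i\alpha_i/\beta_i=t_i/\beta_i-t_i\ge cp_i-t_i .$$

Summing gives the first inequality. The second follows from $z\le1/c$. ∎

PROOF OF THEOREM 4.1. For $c>M$ we have $S_U=\{p:p\le\hat p\}$, so (i) follows from Theorem 2.1(i).

At $\hat p$ the index of $(i,k)$ is $\alpha_i^k/c$, and $D(A)=T_A\mu_A/c$ for nonempty $A$. In particular, $D(\mathbf 1)=T\mu/c>0$. By Lemma 2.1, every optimal plan at $\hat p$ has the form $\mathbf 1\cup F_s$, where $F_s$ consists of the first $s\ge0$ repeat inspections. By (2.3), for $s\ge1$,

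$$c\,[D(\mathbf 1\cup F_s)-D(\mathbf 1)]=(\rho_s-c)\sum_{m\le s}\tau_m(1-x_m).$$

Thus $\mathbf 1$ is optimal at $\hat p$ exactly when $c\ge c^\dagger$. If $c<c^\dagger$, every optimal plan at $\hat p$ repeats a box. If $c\ge c^\dagger$ and $E$ is optimal at some $p\in S_U$, then so is $E\cap\mathbf 1$, by Theorem 2.1(i). This proves (ii).

The left inequality in (4.2) is $c^\dagger\ge\rho_1$. For the right one, take $c=c_0T+(c_0-1)\mu>M$, so that $T/c-\beta=-\alpha\mu/c$. At $\hat p$, Lemma 3.2 gives

$$D(n)\le D(A)+\alpha\,[D(n')-\mu\,t(n')/c].$$

We claim that $D(n)\le D(A)$, and argue by induction on $|n|$. If $n'=0$ there is nothing to prove. Otherwise let $A'$ be the support of $n'$. The induction hypothesis and (3.2) give

$$D(n')\le T_{A'}\mu_{A'}/c\le\mu\,t(n')/c,$$

which proves the claim. Since $D(A)\le D(\mathbf 1)$, the plan $\mathbf 1$ is optimal, and so $c\ge c^\dagger$.

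When the $\alpha_i$ are all equal, $\rho_R=(T+\alpha\mu)/\beta$ is the upper bound in (4.2), and it exceeds $M$. When they are not, $c^\dagger\ge c_0T>M$.

For (iii), let $z$ be the index of the last step of $\hat n$, say the $s$th. Omitting that step cannot raise the gain, so $G_{s-1}\le cz$. By (4.3), $c\ge\hat q/z+M-T$. Hence

$$\alpha_i^{\hat n_i-1}\ge cz\ge\frac{c-M}{c-M+T},$$

which is the stated bound.

For the reverse estimate, first take the penalty to be $M$. Every prior with $q=0$ then has a plan of positive gain. Indeed, a single inspection is profitable if some $z_i>1/M$. Otherwise $\sum_ip_i=1$ forces all $z_i=1/M$, and $D(\mathbf 1)=T\mu/M>0$. By compactness there is a $q_0>0$ such that every prior with $q<q_0$ has a profitable plan. Gains are nondecreasing in the penalty, so the same $q_0$ serves for all $c\ge M$.

Let $G$ be the probability that $\hat n$ fails. The resulting posterior lies in $S_B$, since otherwise $\hat n$ could be profitably extended. So $\hat q/G\ge q_0$. Since $G\ge\hat p_i\alpha_i^{\hat n_i}$, we obtain

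$$\alpha_i^{\hat n_i}\le\frac{\beta_i(c-M)}{t_iq_0}.$$

Taking logarithms completes the proof. ∎

Part (i) holds for general rewards with the same proof, on taking $\hat p_i=t_i/(r_i\beta_i)$, provided that $\sum_i\hat p_i<1$.

Let $\Delta(p)$ be the expected cost of $(\delta^*,s_U)$ minus the Bayes risk.

THEOREM 4.2. (i) *For every $c>0$ and every prior,*

$$\Delta(p)\le(T-\min_it_i)(1-q).$$

*No smaller constant depending only on the costs can replace $T-\min_it_i$.*

(ii) *If $c>M$, then $\Delta(p)\le W(\hat p)\min(1,q/\hat q)$, with equality at $\hat p$. For $c\ge c^\dagger$ this reads*

$$\Delta(p)\le T\mu\,\min\{1/c,\ q/(c-M)\}.\tag{4.4}$$

PROOF. The time $s_U$ is finite, because the indices tend to $0$ while $G_m\ge q$. Put $G=G_{s_U}$. Let $p'\in S_U$ be the posterior at that time, with unreachable mass $q'=q/G$. Along $\delta^*$ the first $s_U$ terms of (2.1) are positive. By Lemma 2.1, every optimal plan therefore contains these steps, and

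$$\Delta(p)=G\,W(p').$$

(i) Apply Lemma 4.1 at $p'$. A step of index $z$ in box $j$ contributes

$$t_jz\,(c-G_{m-1}/z)\le t_jz\,(T-t_j)$$

to (2.1). The detection probabilities $t_jz$ sum to at most $1-q'$. Since $G(1-q')=G-q\le1-q$, the bound follows.

For sharpness, let box 1 be the cheapest, and take $c=M$ and $p_i=t_i/(M\beta_i)$. Consider first the limiting case $\alpha_2=\dots=\alpha_R=0$. Inspect boxes $2,\dots,R$ once each, and then box 1 a total of $k$ times. The first $R-1$ terms of (2.1) are nonnegative. The remaining terms sum to

$$\sum_{m=0}^{k-1}t_1\alpha_1^m(1-p_1)=p_1(T-t_1)(1-\alpha_1^k).$$

This is arbitrarily close to $T-t_1$ if $\beta_1$ is taken small and then $k$ large. By continuity it remains so when $\alpha_2,\dots,\alpha_R$ are small and positive, $c$ and $p$ are given by the same formulas, and $p$ is then multiplied by $1-\varepsilon$. The resulting prior lies in $S_U$, where $\Delta=W$.

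(ii) Since $p'\le\hat p$, we have $W(p')\le W(\hat p)$ and $G=q/q'\le\min(1,q/\hat q)$. Equality holds at $\hat p$, where $s_U=0$. For $c\ge c^\dagger$, $W(\hat p)=D(\mathbf 1)=T\mu/c$. ∎

For unit costs and under (1.1), the bound $T\mu q/(c-M)$ already occurs within Chew's proof of his Theorem 4.2. Inequality (4.4) extends it to arbitrary costs and to all $c\ge c^\dagger$.

As an illustration, take the example of [3], with unit costs, $R=20$ and $c_0=2$. Condition (1.1) requires $c\ge78$. One further inspection per box in fact suffices for $c\ge49.5$, and (3.1) gives the Bayes stopping region for $c\ge30.5$. With $c_0=10$, the three numbers are $1910$, $285.5$ and $190.5$. In each case neither of the last two can be lowered, given only $R$ and $c_0$.
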